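# Fair Consensus Clustering within γ + 6/5: A Near-Optimal Generic Framework, Offline and in Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fair consensus clustering* asks for a clustering that satisfies a fairness constraint and has small total distance to $m$ given clusterings of $n$ points. Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] showed that a $\gamma$-approximation for *closest fair clustering* yields ratio $\gamma+1.92$ offline and $\gamma+1.995$ in a stream. For the streaming $k$-median variant they obtained $1.0151\gamma+1.99951$.

We improve all three ratios to $\gamma+6/5+\varepsilon$ for every fairness constraint, in polynomial time when $k$, $\gamma$ and $\varepsilon$ are fixed. For the $k$-median variant we also reduce the space from quadratic to linear in $k$. We then determine the limit of such reductions. With unrestricted computation, polynomially many calls to the subroutine give ratio $\gamma+1$, while any smaller constant ratio requires exponentially many calls.

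## 1 Introduction

Different agents, features or algorithms often partition the same dataset in different ways. Consensus clustering summarizes these partitions by a single one. The distance between two partitions is the number of pairs of points on which they disagree, and the goal is to minimize the total distance to the inputs. The problem is APX-hard [BDDJ08].

When the points are people, the summary may also have to be fair. For example, each cluster may have to contain the protected groups in the same proportions as the population [CKLV17]. Chakraborty, Chatterjee, Das, Nguyen and Nobahari [CCDNN25] introduced fair consensus clustering and reduced it to *closest fair clustering*, which is the case of a single input. Given a $\gamma$-approximation for that case, they repair every input and keep the best result. This gives ratio $\gamma+2$.

Chakraborty, Chatterjee, Das and Nguyen [CCDN26] lowered the ratio to $\gamma+1.92$ by adding candidates fitted to triples of inputs. They also gave streaming algorithms, with weaker ratios, for one representative and for $k$ representatives. To our knowledge these are the best known guarantees. They use the constraint only through the subroutine, so they apply to any notion of fairness.

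How much must such a generic reduction lose, and must it lose more in a stream? We show that the unavoidable additive loss is $1$ and that a loss of $6/5+\varepsilon$ is achievable in polynomial time. Streaming adds only an arbitrarily small amount.

### 1.1 Our Contribution

In this subsection $\gamma\ge1$ and $\varepsilon\in(0,1)$ are fixed, and a polynomial-time $\gamma$-approximation for closest fair clustering is given.

**Fair Consensus Clustering.** Our main result is the following.

- There is a deterministic polynomial-time $(\gamma+6/5+\varepsilon)$-approximation (Theorem 1). The same ratio is achieved with probability $1-\delta$ in one pass over an arbitrarily ordered stream, storing $O(n\log(1/\delta))$ words (Theorem 3).

**$k$-Median Fair Consensus Clustering.** The ratio does not change when $k$ representatives are sought.

- There is a one-pass $(\gamma+6/5+\varepsilon)$-approximation that stores $O(kn\log^4m)$ words and succeeds with probability $1-1/m$ (Theorem 5). The bound in [CCDN26] is $O(k^2n\operatorname{polylog}(mn))$.

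As in [CCDN26], this algorithm needs each input to arrive contiguously. That paper asks whether the assumption can be dropped. We show that without it $\Omega(m)$ bits are needed, already for $k=3$ (Proposition 6.2).

**The Best Possible Ratio.**

- Ratio $\gamma+1$ is achievable with $\binom n2+1$ calls to the subroutine and exponential computation (Theorem 6). Ratio $\gamma+1-\varepsilon$ requires $2^{\Omega(n)}$ calls, even for two inputs (Theorem 7).

| Setting | [CCDN26] | This paper | With unrestricted computation |
|---|---|---|---|
| Offline, $1$- or $k$-median | $\gamma+1.92$ | $\gamma+1.2+\varepsilon$ | $\gamma+1+\varepsilon$ |
| Streaming $1$-median | $\gamma+1.995$ | $\gamma+1.2+\varepsilon$ | $\gamma+1+\varepsilon$ |
| Streaming $k$-median | $1.0151\gamma+1.99951$ | $\gamma+1.2+\varepsilon$ | $\gamma+1+\varepsilon$ |

For two groups of equal size, closest fair clustering can be solved exactly [CCDNN25]. We then get $2.2+\varepsilon$ in all three settings, where the best bounds in [CCDN26] are $2.901$, $2.927$ and $3.01461$. For group ratios $p:1$ and $p:q$, the subroutines of [CCDNN25] give $18.2+\varepsilon$ and $34.2+\varepsilon$.

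We do not reach $\gamma+1$ in polynomial time. Our running time also has a higher degree in $n$ than that of [CCDN26].

**Framework Overview.** Let $X$ be an optimal fair clustering. Repairing a clustering $Y$ gives a fair clustering of average cost at most $\operatorname{cost}(Y)+\gamma\operatorname{dist}(Y,X)$. We build a short list that contains, for *every* clustering $X$, some $Y$ for which this quantity is small. The list does not depend on the constraint.

To build it, we search for $X$ with the ellipsoid method. Given a fractional guess $x$, we either separate $x$ from all clusterings or find a $Y$ that is good for $x$. In the second case $Y$ is good for a whole halfspace of guesses, which can be discarded. We take $Y$ to be the best of three candidates: an input, a greedily built clustering, and a pivot clustering. The analysis reduces to two elementary inequalities.

The streaming results follow from a transfer argument. Any offline algorithm, run on a constant-size uniform sample, keeps its ratio up to $\varepsilon$ in expectation.

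### 1.2 Other Related Works

Ailon, Charikar and Newman [ACN08] introduced pivoting and its analysis by triples. They combined it with the best input to get ratio $4/3$ for unconstrained consensus clustering. For correlation clustering, combining pivoting with a cluster-based rounding is due to [CLLN23, CCL+24]; see [GS26, AK27] for recent progress. Our greedy candidate imitates that rounding, which separates a pair at fractional distance $x$ with probability $2x/(1+x)$.

Lemma 3.2 is a variant of the approximate separation theorem of García-Soriano and Schohn [GS26], who also observe that such a routine can replace rounding by greedy removal of clusters. We prove the form we need. Its low-cost case uses the same linearization as theirs, and its other case uses the exhaustive sampling of [AKK99]. The round-or-cut use of the ellipsoid method goes back to [CFLP00].

Carmel and Krauthgamer [CK25] showed that uniform samples preserve approximate constrained medians in $\ell_1$. Lemma 4.1 is an in-expectation statement of this kind. Our $k$-median algorithm uses standard coresets [FL11, HM04] with respect to an implicit candidate set, an idea from [CDK23, CCDN26]. Closest fair clustering with many groups is studied in [CCDN25].

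## 2 Preliminaries

Let $V$ be a set of $n\ge2$ points, let $E=\binom V2$, and let $N=|E|$. A clustering is a partition of $V$. We write $\operatorname{dist}(X,Y)$ for the number of pairs joined by exactly one of $X$ and $Y$.

**Definition 2.1 (Fair and $\gamma$-close fair clustering).** A fairness constraint specifies which subsets of $V$ are fair. A clustering is *fair* if all its clusters are, and we assume that one exists. A fair clustering $F$ is *$\gamma$-close* to $Y$ if $\operatorname{dist}(Y,F)\le\gamma\operatorname{dist}(Y,X)$ for every fair $X$.

*The subroutine* is a given deterministic algorithm that computes a $\gamma$-close fair clustering. The parameters $\gamma\ge1$ and $\varepsilon\in(0,1)$ are rational, and we suppress polynomial dependence on their bit lengths.

**Definition 2.2 ($k$-median fair consensus clustering).** Given clusterings $\mathcal I=(C_1,\dots,C_m)$, find a set $Z$ of at most $k$ fair clusterings that minimizes $\sum_i\min_{F\in Z}\operatorname{dist}(C_i,F)$. The case $k=1$ is *fair consensus clustering*. We assume $m\ge\max\{2,k\}$.

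**Vector notation.** We identify a clustering $Y$ with the vector in $\{0,1\}^E$ that has $Y_e=1$ when the pair $e$ is separated. For reals put
$$D(x,y)=x+y-2xy,$$
and for vectors put $D(x,y)=\sum_eD(x_e,y_e)$. This function is affine in each argument and equals $\operatorname{dist}$ on clusterings. Let $a=\frac1m\sum_iC_i$. Then $\operatorname{cost}(Y):=D(a,Y)$ is the average distance from $Y$ to the inputs, and $D(a,a)$ is the average cost of an input. A vector in $[0,1]^E$ is *metric* if it satisfies all triangle inequalities. Clusterings and their convex combinations are metric.

**Streaming Model.** We use the models of [CCDN26]. Each stream item says whether a given pair is joined in a given input, and $m$ is known. In an *insertion-only stream* the items of each input are consecutive. In a *generalized insertion-only stream* their order is arbitrary. A word has $O(\log(mn))$ bits. Any chosen input can be recorded in $O(n)$ words by updating a union–find structure as its items arrive.

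Space means the memory used while reading the stream. The answer is computed afterwards from the stored summary, within the stated query time. The working memory of this last step is not counted.

We use the central-cut ellipsoid method in the following form.

**Fact 2.3 ([GLS88, Section 3.2]).** Given $R\ge1$ and $v\in(0,1)$, the method proposes rational points $x^1,x^2,\ldots\in\mathbb R^N$. Each $x^i$ is answered by a nonconstant rational affine function $f_i$. After $\operatorname{poly}(N,\log(R/v))$ steps, the set
$$\{z:\ \|z\|_2\le R,\ f_i(z)\ge f_i(x^i)\text{ for all }i\}$$
has volume less than $v$. The points have bit length $\operatorname{poly}(N,\log(R/v))$, and each step takes polynomial time.

## 3 Fair Consensus Clustering: A Round-or-Cut Framework

**Theorem 1.** *There is a deterministic $(\gamma+6/5+\varepsilon)$-approximation algorithm for fair consensus clustering. It makes $\operatorname{poly}(n,\log(m\gamma/\varepsilon))$ non-adaptive calls to the subroutine and takes $n^{O(1/\varepsilon^4)}\operatorname{poly}(m)$ additional time.*

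Theorem 1 follows from our key technical result, which does not involve fairness.

**Theorem 2.** *In time $n^{O(1/\varepsilon^4)}\operatorname{poly}(m)$ one can deterministically compute a list $L$ of $\operatorname{poly}(n,\log(m\gamma/\varepsilon))$ clusterings with the following property. For every clustering $X$, some $Y\in L$ satisfies*
$$\operatorname{cost}(Y)+\gamma\operatorname{dist}(Y,X)\le(\gamma+6/5+\varepsilon)\operatorname{cost}(X).\tag{1}$$

*Proof of Theorem 1.* Apply the subroutine to every $Y\in L$ and return the cheapest result. If $X$ is an optimal fair clustering and $F$ is $\gamma$-close to $Y$, then
$$\operatorname{cost}(F)\le\operatorname{cost}(Y)+\operatorname{dist}(Y,F)\le\operatorname{cost}(Y)+\gamma\operatorname{dist}(Y,X).\tag{2}$$
Now apply (1). ∎

**Description of the algorithm.** Two of our candidates are built by *peeling*. Fix $w\in[0,1]^E$ and budgets $\beta\in\mathbb R_{\ge0}^E$. For $S\subseteq U\subseteq V$ define
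$$c_U(S)=\sum_{e\subseteq S}w_e+\sum_{u\in S,\ v\in U\setminus S}(1-w_{uv}),\qquad \beta_U(S)=\sum_{e\subseteq U,\ e\cap S\ne\emptyset}\beta_e.$$
Call $S$ *affordable* if it is nonempty and $c_U(S)\le\beta_U(S)$. Peeling starts with $U=V$ and repeatedly removes an affordable set from $U$, making it a cluster. Each pair is counted in exactly one step. So if peeling exhausts $V$, the resulting clustering $Y$ has $D(Y,w)\le\sum_e\beta_e$.

The pivot candidate uses the budget function
$$P(t)=s+6s^2-8s^3,\qquad\text{where }s=\min\{t,1-t\}.$$
The next three lemmas are proved in Appendix A.

**Lemma 3.1 (Pivoting).** *Given a metric $w$, one can find in deterministic polynomial time a clustering $Y$ with $D(Y,w)\le\sum_eP(w_e)$.*

**Lemma 3.2 (Finding an affordable set).** *Let $\eta\in(0,1)$, and suppose $0\le\beta_e\le\min\{2,6(1-w_e)\}$ for all $e$. There is a deterministic algorithm that, given $U$, returns an affordable set or fails. It does not fail if some nonempty $S\subseteq U$ has $(1+\eta)c_U(S)\le\beta_U(S)$. Its running time is $n^{O(1/\eta^4)}$ times a polynomial in the input length.*

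**Lemma 3.3 (Combining the candidates).** *Let $a,x\in[0,1]$ and $\tau\in(0,1/2]$ be reals. Put $w=\tau a+(1-\tau)x$ and $b=D\big(\frac{2x}{1+x},w\big)$. Then*
$$(5-4\tau)D(a,a)+3b+P(w)\le(10-4\tau)D(a,x).$$

Set $\tau=1/(\gamma+1)$ and $\eta=\varepsilon/4$. For a clustering $Y$ define the affine function
$$\Psi_Y(z)=D(a,Y)+\gamma D(Y,z)-(\gamma+6/5+\varepsilon/2)D(a,z).$$
A *cut* at $x$ is an affine function $f$ with $f(X)>f(x)$ for every clustering $X$.

> **Algorithm 1: RoundOrCut$(x)$**
> 1. If $x$ is not metric, return the cut given by a violated inequality.
> 2. Put $w=\tau a+(1-\tau)x$, $\rho_e=2x_e/(1+x_e)$ and $b_e=D(\rho_e,w_e)$.
> 3. Let $Y_1$ be an input of least cost.
> 4. Peel with budgets $(1+\eta)b$, using Lemma 3.2. If the search fails on a remaining set $U$, return
> $$f_U(z)=\sum_{e\subseteq U}\big[(1-z_e)(w_e-b_e)+2z_e(1-w_e-b_e)\big].$$
> Otherwise let $Y_2$ be the resulting clustering.
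> 5. Let $Y_3$ be the clustering of Lemma 3.1 for $w$.
> 6. Return the $Y_i$ that minimizes $\Psi_{Y_i}(x)$.

> **Algorithm 2: Building the list**
> 1. Put $L=\{C_1\}$ and $\lambda=\varepsilon/(4m(\gamma+1)N)$.
> 2. Run the ellipsoid method with $R=N$ and $v=\lambda^N/N!$. At each proposed point $x$, call RoundOrCut$(x)$.
>    - If it returns a cut, answer with that cut.
>    - If it returns a clustering $Y$, add $Y$ to $L$. Stop if $\Psi_Y$ is constant, and otherwise answer with $\Psi_Y$.
> 3. Return $L$.

**Analyzing the approximation factor.**

**Lemma 3.4.** *RoundOrCut$(x)$ returns a cut at $x$ or a clustering $Y$ with $\Psi_Y(x)\le0$.*

*Proof.* We may assume that $x$ is metric, so $w$ is metric too. Since $\tau\le1/2$, we have $1-\rho_e\le1-x_e\le2(1-w_e)$. Hence
$$b_e=(1-\rho_e)w_e+\rho_e(1-w_e)\le\min\{1,\,3(1-w_e)\},$$
and Lemma 3.2 applies to the budgets $(1+\eta)b$.

Suppose the search fails on $U$. Then $c_U(S)>b_U(S)$ for every nonempty $S\subseteq U$. Take any clustering $X$ and sum this inequality over the clusters of its restriction to $U$. Joined pairs are counted once and separated pairs twice, so $f_U(X)>0$. On the other hand, $w_e-b_e=-(1-2w_e)\rho_e$ and $1-w_e-b_e=(1-2w_e)(1-\rho_e)$. Therefore
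$$f_U(x)=\sum_{e\subseteq U}(1-2w_e)\big(2x_e-\rho_e(1+x_e)\big)=0,$$
and $f_U$ is a cut.

Otherwise all three candidates exist. Write $G(Y)=D(a,Y)+\gamma D(Y,x)=D(Y,w)/\tau$. Then
$$G(Y_1)\le D(a,a)+\gamma D(a,x),\qquad G(Y_2)\le\frac{1+\eta}{\tau}\sum_eb_e,\qquad G(Y_3)\le\frac1\tau\sum_eP(w_e).$$
Average these bounds with weights $1-4\tau/5$, $3\tau/5$ and $\tau/5$, and apply Lemma 3.3 to every pair:
$$\min_iG(Y_i)\le\Big[\big(1-\tfrac{4\tau}5\big)\gamma+2-\tfrac{4\tau}5\Big]D(a,x)+\frac{3\eta}5\sum_eb_e.$$
The bracket equals $\gamma+6/5$, because $\tau(\gamma+1)=1$. Lemma 3.3 also gives $3\sum_eb_e\le10D(a,x)$. So the last term is at most $2\eta D(a,x)=(\varepsilon/2)D(a,x)$. ∎

*Proof of Theorem 2.* If Algorithm 2 stops at a constant $\Psi_Y$, then $\Psi_Y\le0$ everywhere and (1) holds. Otherwise, suppose some clustering $X$ violates (1) for every $Y\in L$.

If $\operatorname{cost}(X)=0$, then $X=C_1$ and (1) holds for $Y=C_1$. So $\operatorname{cost}(X)\ge1/m$, and $\Psi_Y(X)>\varepsilon/(2m)$ for all $Y\in L$.

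Let $\Sigma$ be the simplex spanned by the all-singletons clustering and the $N$ clusterings that join exactly one pair. Its volume is $1/N!$, so $\Sigma'=(1-\lambda)X+\lambda\Sigma$ has volume $v$. Let $z\in\Sigma'$.

- The point $z$ is a convex combination of clusterings. So $f(z)>f(x)$ whenever a cut $f$ was returned at $x$.
- The linear coefficients of $\Psi_Y$ have absolute value at most $2\gamma+2$, and $\|z-X\|_1\le\lambda N$. So whenever $Y$ was returned at $x$,
$$\Psi_Y(z)>\frac{\varepsilon}{2m}-(2\gamma+2)\lambda N=0\ge\Psi_Y(x).$$

Thus $\Sigma'$ lies in the set of Fact 2.3, whose volume is less than $v$. This is a contradiction.

The ellipsoid method takes $\operatorname{poly}(n,\log(m\gamma/\varepsilon))$ steps. Each step adds at most one clustering and calls Lemma 3.2 at most $n$ times, on numbers of polynomial bit length. This gives the bounds on size and time. ∎

## 4 Streaming Algorithm for 1-Median Fair Consensus Clustering

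**Theorem 3.** *For $\delta\in(0,1/2)$, there is a one-pass algorithm for generalized insertion-only streams that returns a $(\gamma+6/5+\varepsilon)$-approximate fair consensus clustering with probability at least $1-\delta$. It stores $O((\gamma/\varepsilon)^3\,n\log(1/\delta))$ words. For fixed $\varepsilon$, its query time and number of subroutine calls are $\operatorname{poly}(n,\gamma,\log(1/\delta))$.*

In Sections 4–6, $\mathcal A$ is any deterministic offline $\alpha$-approximation for fair consensus clustering, and
$$t=\lceil64(\alpha+2)^2/\varepsilon^2\rceil.$$
In each setting we prove ratio $\alpha+\varepsilon$. The stated theorems follow by taking $\mathcal A$ from Theorem 1 and halving $\varepsilon$. Taking $\mathcal A$ from Theorem 6 instead gives the last column of the table.

**Lemma 4.1.** *Let $\mu$ be a distribution on clusterings, and put $c(Y)=\mathbb E_{C\sim\mu}\operatorname{dist}(C,Y)$. Let $T$ consist of $t$ independent samples from $\mu$. Then every fair $X$ satisfies $\mathbb E\,c(\mathcal A(T))\le(\alpha+\varepsilon/4)\,c(X)$.*

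*Proof.* Let $p_e$ be the probability that $C\sim\mu$ disagrees with $X$ on $e$, so that $c(X)=\sum_ep_e$. Let $\hat p_e$ and $\hat c$ be the empirical versions on $T$. Put $F=\mathcal A(T)$, and let $B$ be the set of pairs on which $F$ and $X$ differ. Then
$$c(F)-c(X)=\sum_{e\in B}(1-2p_e)=\hat c(F)-\hat c(X)+2\sum_{e\in B}(\hat p_e-p_e).$$
Put $u=1/\sqrt t$. We have $\hat c(F)\le\alpha\hat c(X)$ and $|B|\le c(F)+c(X)$. Also $2y\le u+y^2/u$ for every real $y$. Hence
$$(1-u)c(F)\le(1+u)c(X)+(\alpha-1)\hat c(X)+\frac1u\sum_{e\in E}(\hat p_e-p_e)^2.$$
Now $\mathbb E\,\hat c(X)=c(X)$ and $\mathbb E(\hat p_e-p_e)^2\le u^2p_e$. So $\mathbb E\,c(F)\le\frac{\alpha+2u}{1-u}c(X)$. This factor is at most $\alpha+2(\alpha+2)u\le\alpha+\varepsilon/4$. ∎

**Description of the algorithm.** Put
$$g=\lceil(6\alpha/\varepsilon)\ln(2/\delta)\rceil,\qquad \xi=\varepsilon/(3\alpha),\qquad \ell=\lceil18\xi^{-2}\ln(2g/\delta)\rceil.$$
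Before the stream, draw $gt+\ell$ independent uniform indices from $[m]$. Record the corresponding inputs as they arrive. Split them into $g$ groups $T_1,\dots,T_g$ of size $t$ and an evaluation sample $W$ of size $\ell$. Among $\mathcal A(T_1),\dots,\mathcal A(T_g)$, return the one with least total distance to $W$. This selection step follows Indyk [Ind99].

*Proof of Theorem 3.* Let $\mathrm{OPT}$ be the least cost of a fair clustering. By Lemma 4.1 and Markov's inequality, each candidate costs at most $(\alpha+\varepsilon/2)\mathrm{OPT}$ with probability at least $\varepsilon/(6\alpha)$. So the cheapest candidate $F_0$ meets this bound with probability at least $1-\delta/2$.

Fix a candidate $F$ with $\operatorname{cost}(F)>(1+\xi)\operatorname{cost}(F_0)$, and put $d=\operatorname{dist}(F,F_0)\le\operatorname{cost}(F)+\operatorname{cost}(F_0)$. For a uniform input $C$, the difference $\operatorname{dist}(C,F)-\operatorname{dist}(C,F_0)$ lies in $[-d,d]$ and has mean at least $\xi d/3$. By Hoeffding's inequality, $F$ does at least as well as $F_0$ on $W$ with probability at most $e^{-\ell\xi^2/18}\le\delta/(2g)$.

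By a union bound, with probability at least $1-\delta$ the ratio is at most $(1+\xi)(\alpha+\varepsilon/2)\le\alpha+\varepsilon$. The algorithm stores $gt+\ell=O((\alpha/\varepsilon)^3\log(1/\delta))$ clusterings and runs $\mathcal A$ on $g$ instances of $t$ inputs each. ∎

## 5 $k$-Median Fair Consensus Clustering

**Theorem 4.** *For fixed $\gamma$ and $\varepsilon$, there is a deterministic $(\gamma+6/5+\varepsilon)$-approximation for $k$-median fair consensus clustering. It makes $\operatorname{poly}(m,n)$ subroutine calls and takes $m^{O(k)}\operatorname{poly}(n)$ additional time.*

For a collection $Q$ of clusterings with positive weights $\omega$, put
$$\operatorname{Obj}(Q,Z)=\sum_{C\in Q}\omega(C)\operatorname{dist}(C,Z),\qquad \mathcal X(Q)=\{\mathcal A(T):T\in Q^t\}.$$
Here $\operatorname{dist}(C,Z)$ is the distance from $C$ to the nearest member of $Z$. The input $\mathcal I$ has unit weights. The candidate set $\mathcal X(Q)$ does not depend on the weights.

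**Lemma 5.1.** *For every set $Z^*$ of at most $k$ fair clusterings, some $Z\subseteq\mathcal X(Q)$ with $|Z|\le k$ has $\operatorname{Obj}(Q,Z)\le(\alpha+\varepsilon/4)\operatorname{Obj}(Q,Z^*)$.*

*Proof.* Partition $Q$ according to the nearest member of $Z^*$. Consider a nonempty part, with representative $X$. Apply Lemma 4.1 with $\mu$ proportional to the weights on this part. It gives a tuple $T$ for which $\mathcal A(T)$ serves the part at no more than $\alpha+\varepsilon/4$ times the cost of $X$. Take one such candidate for each part. ∎

*Proof of Theorem 4.* Compute $\mathcal X(\mathcal I)$, which has at most $m^t$ members, and try all subsets of size at most $k$. ∎

## 6 Streaming $k$-Median Fair Consensus Clustering

**Theorem 5.** *There is a one-pass algorithm for insertion-only streams that returns a $(\gamma+6/5+\varepsilon)$-approximation for $k$-median fair consensus clustering with probability at least $1-1/m$. For fixed $\gamma$ and $\varepsilon$, it stores $O(kn\log^4m)$ words and has update time $\operatorname{poly}(k,n,\log m)$. A query takes $(k\log m)^{O(k)}\operatorname{poly}(n)$ time and $\operatorname{poly}(k,n,\log m)$ subroutine calls.*

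Let $\mathcal Y$ be a family of nonempty sets of at most $k$ clusterings. A reweighted subset $Q'\subseteq Q$ is a *$\xi$-coreset for $\mathcal Y$* if
$$|\operatorname{Obj}(Q',Z)-\operatorname{Obj}(Q,Z)|\le\xi\operatorname{Obj}(Q,Z)\quad\text{for all }Z\in\mathcal Y.$$
The following lemma is standard [FL11, HM04]. We prove it in Appendix B, since we need the construction to be oblivious to $\mathcal Y$.

**Lemma 6.1.** *Fix an insertion-only stream and a family $\mathcal Y$ with $|\mathcal Y|\le M$. For fixed $\xi\in(0,1)$, an algorithm that knows $M$ but not $\mathcal Y$ can compute a $\xi$-coreset of $\mathcal I$ for $\mathcal Y$ with probability at least $1-1/m$. It stores $O(\xi^{-2}\log^3m\,(k\log m+\log M))$ weighted inputs, and its update time is polynomial in this number and $n$.*

**Description of the algorithm.** Maintain the coreset $Q$ of Lemma 6.1 with $\xi=\varepsilon/(6\alpha)$ and $M=m^{tk}+1$. At the end, return the set $Z\subseteq\mathcal X(Q)$ of size at most $k$ that minimizes $\operatorname{Obj}(Q,Z)$.

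*Proof of Theorem 5.* Fix an optimal solution $Z^*$. Let $\mathcal Y$ consist of $Z^*$ and all nonempty subsets of $\mathcal X(\mathcal I)$ of size at most $k$. This family has at most $M$ members and does not depend on the algorithm's coins. Since $\mathcal X(Q)\subseteq\mathcal X(\mathcal I)$, the output $Z$ belongs to $\mathcal Y$. If $Q$ is a coreset, Lemma 5.1 gives
$$\operatorname{Obj}(\mathcal I,Z)\le\frac{\operatorname{Obj}(Q,Z)}{1-\xi}\le\frac{1+\xi}{1-\xi}\Big(\alpha+\frac\varepsilon4\Big)\operatorname{Obj}(\mathcal I,Z^*)\le(\alpha+\varepsilon)\operatorname{Obj}(\mathcal I,Z^*).$$
The number of stored clusterings is $O((\alpha/\varepsilon)^4k\log^4m)$. The query runs $\mathcal A$ at most $|Q|^t$ times and evaluates at most $|Q|^{tk}$ sets. ∎

The contiguity assumption cannot be removed.

**Proposition 6.2.** *In generalized insertion-only streams, any one-pass algorithm that achieves a finite ratio with probability $2/3$ needs $\Omega(m)$ bits. This holds for $k=3$ and $n=4$, with every cluster fair.*

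*Proof.* In the Index problem, Alice holds $y\in\{0,1\}^{m-2}$ and Bob must output $y_i$ for his index $i$. Its randomized one-way communication complexity is $\Omega(m)$ [KNR99].

Append the bits $0$ and $1$ to $y$. Alice streams the items for the pair $\{1,2\}$, which is joined in $C_j$ exactly when $y_j=1$. She sends the memory state to Bob. He streams the other pairs, joining $\{3,4\}$ in $C_i$ and nothing else.

There are exactly three distinct inputs, so the optimum is zero and a finite approximation must output these three. The one that joins $\{3,4\}$ reveals $y_i$. ∎

## 7 The Best Possible Ratio of a Generic Framework

**Theorem 6.** *There is a deterministic $(\gamma+1)$-approximation for fair consensus clustering that makes at most $N+1$ non-adaptive subroutine calls and takes $n^{O(n)}\operatorname{poly}(m)$ additional time.*

*Proof.* Let $y$ minimize
$$J(y)=D(a,y)+\gamma\|y-a\|_2^2$$
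over the convex hull of all clusterings. This is a convex quadratic program with at most $n^n$ variables, so it can be solved exactly in the stated time [KTK80]. Its gradient is $\nabla J(y)=\mathbf 1-2a+2\gamma(y-a)$. For every clustering $X$,
$$\begin{aligned}D(a,y)+\gamma D(y,X)-(\gamma+1)D(a,X)&=\langle\mathbf 1-2a,\,y-X\rangle+\gamma\langle\mathbf 1-2X,\,y-a\rangle\\&=\langle\nabla J(y),\,y-X\rangle+\gamma\langle\mathbf 1-2y,\,y-a\rangle.\end{aligned}$$
The first term is at most $0$ by the optimality of $y$. For the second, $J(y)\le J(a)$ gives $\langle\mathbf 1-2a,y-a\rangle\le0$, and so
$$\langle\mathbf 1-2y,\,y-a\rangle=\langle\mathbf 1-2a,\,y-a\rangle-2\|y-a\|_2^2\le0.$$

By Carathéodory's theorem, we can write $y$ as a convex combination of at most $N+1$ clusterings. Since $D$ is affine in each argument, for every $X$ one of them, $Y$, has $\operatorname{cost}(Y)+\gamma\operatorname{dist}(Y,X)\le(\gamma+1)\operatorname{cost}(X)$. Apply the subroutine to all of them and use (2). ∎

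For the lower bound, an algorithm learns about the constraint only through *queries*. A query is either a call to the subroutine or a test of whether a given cluster is fair.

**Theorem 7.** *Fix $\gamma\ge1$ and $\varepsilon\in(0,1)$. For all large $n$, there are two input clusterings and a distribution over constraints, each with a valid subroutine, with the following property. Any randomized algorithm that makes at most $\ell$ queries returns a $(\gamma+1-\varepsilon)$-approximate fair consensus clustering with probability at most $(\ell+1)\exp(-\Omega(\varepsilon^3n/\gamma^4))$.*

*Proof.* Put $\xi=\varepsilon/(6\gamma)$, $b=\lfloor\xi n/\gamma\rfloor$ and $h=\lfloor(1-3\xi)\gamma b/2\rfloor$. Split $V$ into $A$ and $B$ with $|B|=b$. Then $|A|-h\ge(1-2\xi)n$ and $|A|\ge2h$. The first input is $\{V\}$. The second consists of $A$ and the singletons of $B$.

Choose $B'\subseteq B$ uniformly at random. A cluster is fair if it has at most $|A|-h$ points of $A$, or if it equals $K=A\cup B'$. Call a clustering *ordinary* if all its clusters are of the first kind. Every fair clustering is ordinary or contains $K$.

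*Ordinary clusterings are expensive.* Each pair meeting $B$ contributes $1/2$ to the cost of any clustering. Each pair inside $A$ contributes $1$ if it is separated and $0$ otherwise. So $K$ together with singletons is optimal, and $\mathrm{OPT}\le bn/2$.

An ordinary clustering separates at least $h(|A|-h)$ pairs inside $A$. To see this, let $j\le|A|-h$ be the size of its largest part in $A$. If $j\ge h$, it separates at least $j(|A|-j)$ such pairs. If $j<h$, it separates at least $|A|(|A|-h)/2$. Its ratio is therefore at least
$$1+\frac{2h(1-2\xi)}b\ge1+\gamma-5\xi\gamma-\frac2b>\gamma+1-\varepsilon$$
for large $n$. So a successful output must contain $K$.

*The subroutine.* Let $O(Y)$ be an ordinary clustering nearest to $Y$, with ties broken independently of $B'$. The subroutine returns $O(Y)$ if it is $\gamma$-close to $Y$. Otherwise it returns a closest fair clustering.

Fix $Y$. If $Y$ is ordinary, the answer is $O(Y)=Y$. If not, $Y$ has a unique cluster $T$ with $|T\cap A|>|A|-h$. Turning $h$ points of $T\cap A$ into singletons makes $Y$ ordinary, so $\operatorname{dist}(Y,O(Y))\le hn$.

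By Hoeffding's inequality, $|(T\cap B)\triangle B'|\ge(1-\xi)b/2$ except with probability $e^{-\xi^2b/2}$. Every clustering $X$ containing $K$ disagrees with $Y$ on all pairs between $T\cap A$ and $(T\cap B)\triangle B'$. Outside the exceptional event, therefore,
$$\gamma\operatorname{dist}(Y,X)\ge\gamma(1-2\xi)(1-\xi)nb/2\ge hn,$$
and the answer is $O(Y)$.

*The cluster $K$ stays hidden.* Fix the algorithm's coins. Simulate it by answering each call with $O(Y)$, and each test as if only clusters of the first kind were fair. This run does not depend on $B'$.

Each simulated call differs from the true answer with probability at most $e^{-\xi^2b/2}$. Each simulated test differs with probability at most $2^{-b}$. The simulated output contains $K$ with probability at most $2^{-b}$. If none of these events occurs, the real run equals the simulated run and fails. A union bound completes the proof, since $\xi^2b=\Omega(\varepsilon^3n/\gamma^4)$. ∎

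## 8 Conclusion and Future Work

A $\gamma$-approximation for closest fair clustering gives ratio $\gamma+6/5+\varepsilon$ for fair consensus clustering, offline and in streams, with one or with $k$ representatives. If only subroutine calls are counted, the optimal ratio is $\gamma+1$.

The main open question is whether $\gamma+1+\varepsilon$ can be reached in polynomial time. By Sections 4–6, any improved deterministic offline algorithm carries over to the other settings. It would also be useful to replace the ellipsoid method by a procedure with near-linear working memory.

## A Missing Details from Section 3

### A.1 Proof of Lemma 3.1

We peel with budgets $\beta_e=P(w_e)$. Given $U$, choose a uniform pivot $u\in U$ and an independent radius $\theta$ with density $8\theta$ on $[0,1/2]$. Let $S=\{v\in U:w_{uv}\le\theta\}$, where $w_{uu}=0$. We show that $\mathbb E[c_U(S)-\beta_U(S)]\le0$. Then one of the at most $|U|^2$ possible balls is affordable, and we find it by enumeration.

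**Pairs containing the pivot.** A pair of length $t\le1/2$ is separated with probability $4t^2$. Its expected cost is $t+4t^2(1-2t)\le P(t)$. A pair of length $t>1/2$ is always separated and costs $1-t\le P(t)$.

**Other pairs.** We group the remaining terms by triples, pairing each side of a triple with the opposite vertex as pivot. Let the side lengths be $w_1\le w_2\le w_3\le w_1+w_2$. If $\theta<w_1$, the triple contributes nothing. Otherwise its total cost minus budget is
$$\begin{aligned}h_1&=(1-w_2)+(1-w_3)-P(w_2)-P(w_3)&&\text{if }w_1\le\theta<w_2,\\h_2&=(1-w_1)+(1-w_2)+w_3-\textstyle\sum_iP(w_i)&&\text{if }w_2\le\theta<w_3,\\h_3&=w_1+w_2+w_3-\textstyle\sum_iP(w_i)&&\text{if }w_3\le\theta.\end{aligned}$$
Let $\Delta$ be the expectation of this contribution over $\theta$. It suffices to prove $\Delta\le0$.

Put $H(p)=3p^2-2p^3$. This function increases from $0$ to $1$ on $[0,1]$ and satisfies $H(1-p)=1-H(p)$. Moreover $P(t)=s+H(2s)/2$ for $s=\min\{t,1-t\}$.

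**Case 1: $w_2\ge1/2$.** Only $h_1$ can occur with positive probability. It is at most $0$, because $P(t)\ge1-t$ for $t\ge1/2$.

**Case 2: $w_2<1/2\le w_3$.** Only $h_1$ and $h_2$ can occur with positive probability. Both increase with $w_3$ on $[1/2,1]$, so we may assume $w_3=w_1+w_2$. The numbers
$$y_1=1-2w_1,\qquad y_2=1-2w_2,\qquad y_3=2w_3-1$$
are nonnegative and sum to $1$. Hence $\sum_iH(y_i)=1-6y_1y_2y_3\le1$. Also $y_2\le1/2$, since $y_2\le y_1$. Substitution gives
$$h_2=\frac{\sum_iH(y_i)-1}2\le0,\qquad h_1=y_2-1+\frac{H(y_2)+H(y_3)}2\le y_2-\frac12\le0.$$

**Case 3: $w_3<1/2$.** Put $(p,q,r)=(2w_1,2w_2,2w_3)$. The values $h_1,h_2,h_3$ occur with probabilities $q^2-p^2$, $r^2-q^2$ and $1-r^2$. Thus
$$\begin{aligned}2\Delta={}&2(q^2-p^2)(2-q-r)+2(r^2-q^2)(2-p-q)\\&-(1-q^2)H(p)-(1-p^2)\big(H(q)+H(r)\big).\end{aligned}$$
For $q\le r\le1$, the second derivative in $r$ is
$$4(2-p-q)-(1-p^2)(6-12r)\ge8-8r-\max\{0,6-12r\}\ge0.$$
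So it suffices to check the endpoints $r=q$ and $r=\min\{1,p+q\}$.

- *Endpoint $r=q$.* Here $2\Delta\le4(q^2-p^2)(1-q)-2(1-p^2)H(q)$. This is at most $0$, because $q^2-p^2\le q^2(1-p^2)$ and $H(q)\ge2q^2(1-q)$.

- *Endpoint $r=1\le p+q$.* This is Case 2 with $w_3=1/2$.

- *Endpoint $r=p+q\le1$.* Expanding gives
$$-2\Delta=2q(q-p)+p^2\big[6-4r-H(r)-q^2(6-2r)\big].$$
We have $q^2-r^2/4=(q-p)(3q+p)/4\le q(q-p)$. We also have $p^2(6-2r)\le r^2(6-2r)/4\le1$. Therefore
$$-2\Delta\ge q(q-p)+p^2\big[6-4r-H(r)-r^2(6-2r)/4\big]\ge0,$$
since the three subtracted terms are at most $4$, $1$ and $1$. ∎

### A.2 Proof of Lemma 3.2

Put $\Phi(S)=c_U(S)-\beta_U(S)$ and $\sigma_{uv}=1-w_{uv}$, with $\sigma_{vv}=1$. Then
$$\Phi(S)=\sum_{v\in S}\phi_v+\sum_{\{u,v\}\subseteq S}K_{uv},\qquad\text{where }\phi_v=\Phi(\{v\}),\quad K_{uv}=1-3\sigma_{uv}+\beta_{uv}.$$
The hypothesis on $\beta$ gives $|K_{uv}|\le3$.

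The algorithm generates two families of sets, described below. It returns any nonempty generated set with $\Phi\le0$, and fails if there is none. Suppose $S$ is as in the lemma, and put $s=|S|$ and $c=c_U(S)$. Then $\Phi(S)\le-\eta c$. We show that one of the families succeeds.

**Case 1: $c\le\eta s^2/48$.** Since
$$\sum_{u\in S}\sum_{v\in U}|\sigma_{uv}-\mathbf 1_S(v)|\le2c,$$
the inner sum is at most $2c/s$ for some $u\in S$. For this $u$, let $T=\{v\in U:\sigma_{uv}>1/2\}$. Each point of $T\triangle S$ contributes at least $1/2$ to the inner sum, so $d:=|T\triangle S|\le4c/s$.

Put $\lambda_v=\Phi(T\triangle\{v\})-\Phi(T)$. As $\Phi$ is quadratic, every $B\subseteq U$ of size $d$ satisfies
$$\Big|\Phi(T\triangle B)-\Phi(T)-\sum_{v\in B}\lambda_v\Big|\le3\binom d2.$$
Let $B$ consist of the $d$ points with smallest $\lambda_v$. Comparing $B$ with $T\triangle S$ gives
$$\Phi(T\triangle B)\le\Phi(S)+3d^2\le-\eta c+48c^2/s^2\le0.$$
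Moreover $|T\triangle B|\ge s-2d>0$. The first family consists of these sets $T\triangle B$, for all choices of $u$ and $d$.

**Case 2: $c>\eta s^2/48$.** Define a symmetric matrix $M$ on $U$ by $M_{vv}=1$ and $M_{uv}=1-K_{uv}=3\sigma_{uv}-\beta_{uv}$. Then $|M_{uv}|\le3\sigma_{uv}$ for all $u,v$. On the polytope $\Pi=\{z\in[0,1]^U:\sum_vz_v=s\}$, the multilinear extension of $\Phi$ is
$$\Phi(z)=\langle\phi,z\rangle+\tfrac12s^2-\tfrac12z^{\top}Mz.$$
Let $\|y\|_{(s)}$ be the sum of the $s$ largest absolute entries of $y$. For $z\in\Pi$ we have $|\langle y,z\rangle|\le\|y\|_{(s)}\le\sqrt s\,\|y\|_2$.

Put $\ell=\lceil147^2/\eta^4\rceil$. Draw $u_1,\dots,u_\ell$ independently and uniformly from $S$. Let $g=\frac s\ell\sum_iM_{u_i}$, where $M_u$ is column $u$. Then $\mathbb E\,g=M\mathbf 1_S$ and
$$\mathbb E\|g-M\mathbf 1_S\|_2^2\le\frac s\ell\sum_{u\in S}\|M_u\|_2^2\le\frac{9s}\ell\sum_{u\in S}\sum_{v\in U}\sigma_{uv}\le\frac{9s}\ell(s^2+c).$$
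In the present case $s^2+c<49c/\eta$. So some tuple satisfies
$$\|g-M\mathbf 1_S\|_{(s)}\le\frac{3(s^2+c)}{\sqrt\ell}<\eta c.$$
For this tuple define
$$\Gamma(z)=\langle\phi,z\rangle+\tfrac12s^2-\tfrac12\langle g,z\rangle+\tfrac12\|Mz-g\|_{(s)}.$$
Then $\Phi\le\Gamma$ on $\Pi$, and $\Gamma(\mathbf 1_S)\le\Phi(S)+\|M\mathbf 1_S-g\|_{(s)}<0$.

Minimizing $\Gamma$ over $\Pi$ is a linear program, because
$$\|y\|_{(s)}=\min_{\theta\ge0}\Big(s\theta+\sum_v\max\{0,|y_v|-\theta\}\Big).$$
A minimizer $z$ has $\Phi(z)<0$. By multilinearity, we can round its coordinates one at a time without increasing $\Phi$. The resulting set has $\Phi<0=\Phi(\emptyset)$, so it is nonempty.

The second family consists of the sets obtained in this way, for all sizes $s$ and all tuples in $U^\ell$. There are at most $n^{\ell+1}$ choices, which gives the running time. ∎

### A.3 Proof of Lemma 3.3

Substitute $b=w+(1-2w)\big(2x-\frac{2x^2}{1+x}\big)$ and expand, using $w=\tau a+(1-\tau)x$:
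$$\begin{aligned}&(10-4\tau)D(a,x)-(5-4\tau)D(a,a)-3b\\&\qquad=w+2w^2+(10-8\tau-2\tau^2)(a-x)^2+\frac{6(1-2w)x^2}{1+x}.\end{aligned}$$
For $\tau\le1/2$ we have $10-8\tau-2\tau^2\ge22\tau^2$. Also $\tau(a-x)=w-x$. So it suffices to prove
$$P(w)\le w+2w^2+22(w-x)^2+\frac{6(1-2w)x^2}{1+x}.\tag{3}$$

**Case 1: $w<1/2$.** Here $P(w)=w+2w^2+4w^2(1-2w)$. Let $R$ be the sum of the last two terms in (3). We need $R\ge4w^2(1-2w)$.

If $x\ge w$, this follows from $\frac{6x^2}{1+x}\ge\frac{6w^2}{1+w}\ge4w^2$. If $x<w$, the Cauchy–Schwarz inequality applied to $w=(w-x)+x$ gives
$$(1-2w)w^2\le R\Big(\frac{1-2w}{22}+\frac{1+x}6\Big)\le R\Big(\frac{1-2w}{22}+\frac{1+w}6\Big)\le\frac R4.$$
The last step holds because the bracket increases with $w$ and equals $1/4$ at $w=1/2$.

**Case 2: $w\ge1/2$.** Put $s=1-w$ and $y=1-x$, so that $P(w)=s+2s^2+4s^2(1-2s)$. Since $\frac{x^2}{1+x}\le\frac x2$ and $1-2w\le0$, the right side of (3) is at least
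$$s+2s^2+22(s-y)^2+3y(1-2s).$$
As $0\le1-2s\le1$, it suffices to show $4s^2\le22(s-y)^2+3y$.

If $y\ge s$, then $3y\ge3s\ge6s^2$. If $y<s$, then $3y\ge6y^2$, and Cauchy–Schwarz gives
$$22(s-y)^2+6y^2\ge\frac{s^2}{1/22+1/6}\ge4s^2.\qquad∎$$

## B Missing Details from Section 6

*Proof of Lemma 6.1.* We first reduce a single weighted set $Q$, with accuracy $\zeta\in(0,1)$ and failure probability $\delta$.

**One reduction.** Compute $A\subseteq Q$ with $|A|\le k$ such that $\Lambda:=\operatorname{Obj}(Q,A)\le\kappa\operatorname{Obj}(Q,Z)$ for every set $Z$ of at most $k$ clusterings, where $\kappa$ is an absolute constant. Single-swap local search gives a constant-factor approximation among centers in $Q$ [AGK+04], and restricting centers to $Q$ loses a factor of at most $2$. With distances computed on demand, this needs $O(n|Q|)$ words.

Let $A(C)$ be the center nearest to $C$. Let $W_F$ be the total weight assigned to $F\in A$, and discard centers with $W_F=0$. If $\Lambda=0$, return $A$ with these weights. Otherwise draw $s$ independent samples from the distribution
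$$\pi(C)=\omega(C)\Big(\frac{\operatorname{dist}(C,A)}{2\Lambda}+\frac1{2|A|\,W_{A(C)}}\Big),$$
and give each sample $C$ the weight $\omega(C)/(s\pi(C))$.

Fix $Z\in\mathcal Y$ and write
$$\operatorname{dist}(C,Z)=\big[\operatorname{dist}(C,Z)-\operatorname{dist}(A(C),Z)\big]+\operatorname{dist}(A(C),Z).$$
The bracket has absolute value at most $\operatorname{dist}(C,A)$. After multiplication by $\omega(C)/\pi(C)$, it lies in $[-2\Lambda,2\Lambda]$. By Hoeffding's inequality, the sample estimates the weighted sum of the brackets within $\zeta\Lambda$, except with probability $2e^{-s\zeta^2/8}$.

For $C$ assigned to $F$ we have $\omega(C)/\pi(C)\le2kW_F$. By a Chernoff bound, the sampled weight assigned to $F$ is $(1\pm\zeta)W_F$, except with probability $2e^{-s\zeta^2/(6k)}$. These events do not depend on $Z$. When they all hold, the error in the second term is at most
$$\zeta\sum_{F\in A}W_F\operatorname{dist}(F,Z)\le\zeta\big(\Lambda+\operatorname{Obj}(Q,Z)\big).$$
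Hence $s=O\big(\zeta^{-2}(k\log(k/\delta)+\log(M/\delta))\big)$ samples form a $(2\kappa+1)\zeta$-coreset for $\mathcal Y$ with probability at least $1-\delta$.

**Streaming.** Insert each input as a one-element set at level $0$. Whenever two sets share a level, replace them by a reduction of their union at the next level. There are fewer than $m$ reductions, and each input passes through at most $h=\lceil\log_2m\rceil$ of them.

Take $\delta=1/m^2$ and $\zeta=\xi/(4h(2\kappa+1))$. Round each new weight to $O(\log(m/\xi))$ significant bits, so that each reduction has relative error at most $\xi/(2h)$ in total. With probability at least $1-1/m$ all reductions succeed. In that case the union of the stored sets is a $\xi$-coreset of $\mathcal I$. It consists of $O(h)$ sets, each of size $O(\xi^{-2}h^2(k\log m+\log M))$. ∎
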